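\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{enumitem}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\Ord}{\operatorname{Ord}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}

\newcounter{stmt}
\newtheorem{definition}[stmt]{Definition}
\newtheorem{theorem}[stmt]{Theorem}
\newtheorem{lemma}[stmt]{Lemma}
\newtheorem{proposition}[stmt]{Proposition}

\begin{document}

\title{Flatness and Equivalence to the Triangular Normal Form are NP-Hard for Control-Affine Two-Input Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the difficulty of recognizing flat systems with two inputs. We study a class of systems that consist of two sufficiently long integrator chains and one nonlinear equation. For this class, flatness, $x$-flatness and static feedback equivalence to the triangular normal form of Gst\"ottner, Kolar and Sch\"oberl each amount to a constrained spectral factorization. It follows that deciding any of these properties, or dynamic feedback linearizability, is strongly NP-hard for two-input systems of variable state dimension with quadratic drift and constant input vector fields. For every $\nu\geq5$ we also construct such a system, with integer coefficients and $35\nu+13$ states, that is equivalent to the triangular form, although the differential of no flat output component can be obtained by differentiation, linear algebra, radicals and equations of degree less than $\nu$. All notions are local and time-invariant.
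\end{abstract}

\section{Introduction}
Differential flatness goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99}. A system $\dot x=f(x,u)$ is flat if its trajectories are freely parameterized by an output $y=\varphi(x,u,\dot u,\ldots)$ and finitely many derivatives of it. Once such a flat output is known, trajectory planning and tracking are systematic. The hard part is to find one. With a single input, flatness reduces to static feedback linearizability \cite{CLM}. For control-affine systems with two inputs,
\begin{align}\label{eq:sys}
\dot x=f(x)+g_1(x)u^1+g_2(x)u^2,\qquad \dim(x)=n,
\end{align}
tests are available in special cases. These include driftless systems \cite{MR}, $(x,u)$-flat systems with four states \cite{Pomet}, and systems that become static feedback linearizable after one or two prolongations \cite{NR,GKS2}. An algorithm based on successive prolongations is given in \cite{NRL}.

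Gst\"ottner, Kolar and Sch\"oberl \cite{GKS} introduced a triangular normal form for \eqref{eq:sys} that covers the Brunovsk\'y form, the chained form and the extended chained form. They determined when a \emph{given} $x$-flat output is compatible with it, and proposed a procedure that produces candidates for a flat output component from Lie brackets. They suspected that a complete characterization of the form is intractable. Hartl, Gst\"ottner and Sch\"oberl \cite{HGS} refined the procedure by means of quadratic equations. They also showed that a test for the triangular form would yield a test for $x$-flatness. Finding such a test is left open in \cite{HGS} and in the recent thesis \cite{Hartl}.

We confirm the suspicion of \cite{GKS} in two precise senses, both of which also apply to flat outputs of arbitrary order.
\begin{itemize}
\item Among systems \eqref{eq:sys} with quadratic $f$ and constant $g_1,g_2$, it is strongly NP-hard to distinguish those equivalent to the triangular form from those that are not even dynamic feedback linearizable. Here $n$ is part of the input.
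\item Without any complexity assumption, Lie brackets, linear algebra, radicals and algebraic equations of bounded degree do not suffice to single out a flat output component of every system equivalent to the triangular form.
\end{itemize}
To our knowledge, no lower bound of either kind has been published for two-input systems. Both follow from a complete solution of the flatness problem for a class of systems in which finding a flat output amounts to choosing a spectral factor of a polynomial.

The main work is to rule out nonlinear flat outputs of arbitrarily high order. For this we compare highest derivatives in a hypothetical parameterization. That idea is due to Hilbert \cite{Hilbert}, and it also underlies the ruled manifold criterion \cite{Sluis,Rouchon} and the analysis in \cite{AP}. We apply it to the second and third variations of a Lagrangian. The relation between quadratic forms that are total derivatives and para-Hermitian polynomial matrices is classical, see \cite{WT}.

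Section \ref{sec:notation} fixes the notation. Section \ref{sec:class} characterizes flatness for our class, and Section \ref{sec:limits} states the lower bounds. Examples follow in Section \ref{sec:example}, and the proofs are collected in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Notation and Flatness}\label{sec:notation}
We write $D$ for the time derivative, $F_{[k]}=D^kF$ and $F_{[0,k]}=(F,\ldots,F_{[k]})$. The symbol $\equiv$ denotes equality up to a total time derivative. For an operator $A=\sum a_kD^k$, its degree in $D$ is $\deg A$, with $\deg0=-\infty$, and its formal adjoint is $A^*=\sum(-D)^ka_k$. For matrices, $*$ includes transposition. A polynomial $p\in\R[s]$ is identified with $p(D)$, so that $p^*(s)=p(-s)$. All functions are smooth and do not depend explicitly on time.

\begin{definition}\label{def}
A \emph{parameterization} of \eqref{eq:sys} by $w=(w^1,\ldots,w^m)$ is a pair of maps
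\begin{align}\label{eq:param}
x=F_x(w_{[0,r]}),\qquad u=F_u(w_{[0,r]}),
\end{align}
defined on an open set, such that \eqref{eq:sys} holds identically in the derivatives of $w$ and $F_x$ is a submersion. The system is \emph{flat} if it has a parameterization with $m=2$ that can be inverted locally by a map $w=\varphi(x,u,\ldots,u_{[k]})$, called a \emph{flat output}. It is \emph{$x$-flat} if there is a flat output $\varphi(x)$.
\end{definition}

The triangular form of \cite{GKS} is
\begin{align}\label{eq:trig}
\begin{aligned}
\dot z^l&=z^{l+1},&&l<k_1+k_2,\ l\neq k_1,\\
\dot z^{k_1}&=v^1,\\
\dot z^l&=a^l+b^lv^1,&&k_1+k_2\leq l<n,\\
\dot z^n&=v^2.
\end{aligned}
\end{align}
Here $a^l$ and $b^l$ depend on $z^1,\ldots,z^{l+1}$ only, at least one of them depends on $z^{l+1}$, and $b^{k_1+k_2}\neq0$. At generic points, $(z^1,z^{k_1+1})$ is a flat output. Each of the following properties implies the next one:
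\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item static feedback equivalence to \eqref{eq:trig},
\item $x$-flatness,
\item flatness,
\item dynamic feedback linearizability,
\item existence of a parameterization.
\end{enumerate}
Property (P4) means that the closed loop with some dynamic compensator is locally diffeomorphic to a controllable linear system. For (P3)$\Rightarrow$(P4) see \cite{FLMR99}. The Brunovsk\'y outputs of the linear system then give (P5).

We say that a system has one of these properties if it has it near at least one point. Whenever we establish a property below, it holds on an open dense set. Our results therefore remain true if the properties are required at generic points.

We need one known fact about $x$-flat outputs of \eqref{eq:sys}, see \cite[Sec.~III]{GKS}. If $k_1,k_2\geq1$ are the relative degrees of the components, then the highest derivatives of $w^1$ and $w^2$ in \eqref{eq:param} have the orders $n-k_2$ and $n-k_1$. In particular, one can take
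\begin{align}\label{eq:bound}
r\leq n-1.
\end{align}

\section{Flatness and Spectral Factorization}\label{sec:class}
Fix integers $\ell\geq1$, $h\geq4\ell+3$ and $\sigma\geq0$. Let $L(\xi,\eta)$ be a quadratic form with constant real coefficients in the derivatives $\xi_{[k]},\eta_{[k]}$, $h\leq k\leq h+\ell$. Integration by parts gives
\begin{align*}
L\equiv\eta_{[h]}\,\alpha(D)\eta_{[h]}+2\eta_{[h]}\,\beta(D)\xi_{[h]}+\xi_{[h]}\,\gamma(D)\xi_{[h]}
\end{align*}
with $\alpha,\beta,\gamma\in\R[s]$, where $\alpha$ and $\gamma$ are even. We assume that these three polynomials have degree at most $\ell$ and that
\begin{align*}
\alpha\neq0,\qquad\Delta:=\beta\beta^*-\alpha\gamma\neq0.
\end{align*}
Write $\deg\Delta=2\nu$, so that $\nu\leq\ell$, and put $N=2h+\nu$. For $\varepsilon=\pm1$ we consider the system
\begin{align}\label{eq:class}
\begin{aligned}
\xi_{[N+\sigma]}&=u^1,\qquad\eta_{[N]}=u^2,\\
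\dot\zeta&=L(\xi,\eta)+\varepsilon e^{\xi}.
\end{aligned}
\end{align}
Its state is $x=(\xi_{[0,N+\sigma-1]},\eta_{[0,N-1]},\zeta)$, and $n=2N+\sigma+1$. With \eqref{eq:class} we associate the equation
\begin{align}\label{eq:ric}
(\alpha q+\beta)(\alpha q+\beta)^*=\Delta
\end{align}
for an unknown $q\in\R[s]$. It is equivalent to
\begin{align}\label{eq:ric2}
\alpha qq^*+\beta^*q+\beta q^*+\gamma=0.
\end{align}
Its solutions correspond to those real spectral factors of $\Delta$ that are congruent to $\beta$ modulo $\alpha$. There are finitely many of them, and each satisfies $\deg q\leq\ell$.

\begin{theorem}\label{thm:main}
Under the above assumptions, the following holds for the system \eqref{eq:class}.
\begin{enumerate}[label=(\alph*)]
\item Each of (P3), (P4), (P5) holds if and only if \eqref{eq:ric} has a solution $q\in\R[s]$.
\item Each of (P1), (P2) holds if and only if \eqref{eq:ric} has a solution $q\in\R[s]$ with $\deg q\leq\sigma$.
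\end{enumerate}
For every solution $q$, the function $\theta=\eta-q(D)\xi$ is a component of a flat output.
\end{theorem}

The proof is given in Section \ref{sec:proof1}. Part (a) assumes no bound on the order of the flat output or on the dimension of the compensator. The exponential term and the $h$ integrators below $L$ force every parameterization to satisfy $\eta=q(D)\xi$ up to terms of much lower order.

Since $L$ does not contain $\xi$ itself, we can replace this state variable by $\chi=\varepsilon e^\xi$, which gives
\begin{align}\label{eq:chi}
\dot\chi=\chi\,\xi_{[1]},\qquad\dot\zeta=L+\chi.
\end{align}
The result is a \emph{quadratic system}, by which we mean a system \eqref{eq:sys} on $\R^n$ with constant $g_1,g_2$ and polynomial $f$ of degree at most two. On the half-spaces $\chi>0$ and $\chi<0$ it is \eqref{eq:class} with $\varepsilon=1$ and $\varepsilon=-1$, respectively. Every nonempty open set meets one of them, so Theorem \ref{thm:main} also applies to the quadratic system.

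\section{The Complexity of Identifying Flat Outputs}\label{sec:limits}
The problem \textsc{Product Partition} asks whether given integers $t_1,\ldots,t_\nu\geq2$ can be split into two groups with equal products. It is strongly NP-complete \cite{Ng}, i.e., NP-complete even if the numbers are written in unary. Given an instance, put
\begin{align*}
c_i&=\tfrac12(t_i+t_i^{-1}),&d_i&=\tfrac12(t_i-t_i^{-1}),\\
\omega_0&=\xi_{[h]},&\omega_i&=c_i\omega_{i-1}+d_i\dot\omega_{i-1},
\end{align*}
and use in \eqref{eq:class} the form
\begin{align}\label{eq:LPP}
L=\eta_{[h]}^2+\eta_{[h+1]}^2+2\eta_{[h]}\omega_0-\sum_{i=1}^\nu d_i^2\,\omega_{i-1}^2.
\end{align}
This leads to part (a) of the following theorem.

\begin{theorem}\label{thm:np}
\begin{enumerate}[label=(\alph*)]
\item From $t_1,\ldots,t_\nu$ one can construct in polynomial time a quadratic two-input system with $35\nu+13$ states that has (P1) if the instance is solvable, and none of (P1)--(P5) otherwise. Its coefficients are rational, with numerators and denominators bounded by $\max_it_i^4$. Hence deciding any one of (P1)--(P5) for quadratic two-input systems with rational coefficients is strongly NP-hard.
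\item Deciding (P1) or (P2) remains NP-hard, with coefficients written in binary, if the system is supplied together with a flat output $\varphi(x,u)$ and is known to have (P1) after one prolongation of $u^1$.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm{P}=\mathrm{NP}$, no necessary and sufficient condition for equivalence to \eqref{eq:trig} can be evaluated in polynomial time. This does not exclude a test of exponential cost, or an efficient test for fixed $n$.

The second lower bound concerns the operations that a method may use, whatever their cost. Let $\K_0=\Q(x,u,u_{[1]},\ldots)$. We regard its finite extensions as fields of algebraic functions, possibly complex-valued. They are closed under differentiation.

\begin{theorem}\label{thm:galois}
For every $\nu\geq5$ there is a quadratic two-input system with integer coefficients and $35\nu+13$ states that has (P1) and the following property. Let $\varphi^1$ be a component of any flat output. Let $\K$ be a finite extension of $\K_0$ that contains the coefficients of $\kappa\,\dd\varphi^1$ for some function $\kappa\neq0$. Then $[\K:\K_0]\geq2^\nu$. Moreover, $\K$ is not contained in any field obtained from $\K_0$ by successively adjoining radicals and roots of polynomials of degree less than $\nu$.
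\end{theorem}

Both theorems are proven in Section \ref{sec:proof2}. For the systems of Theorem \ref{thm:galois} we note two consequences.
\begin{itemize}
\item Lie brackets, annihilators, characteristic distributions and involutive closures do not enlarge the field of coefficients. The distributions in \cite[Sec.~IV]{GKS} are built by these operations, and those in \cite[Algorithm~2]{HGS} additionally involve quadratic equations. No refinement using equations of degree less than $\nu$ can produce $\mathrm{span}\{\dd\varphi^1\}$. It may produce a larger codistribution, but the difficulty then lies in choosing a function from it.
\item Suppose that the candidates for $\mathrm{span}\{\dd\varphi^1\}$ are the finitely many complex solutions of algebraic equations over $\K_0$. If one candidate is correct, then there are at least $2^\nu$ candidates, because its conjugates solve the same equations.
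\end{itemize}
Two inputs are the minimum for this phenomenon. For a flat control-affine single-input system, $\mathrm{span}\{\dd\varphi\}$ is the annihilator of $g,\ldots,\mathrm{ad}_f^{n-2}g$.

\section{Examples}\label{sec:example}
Let $L=\eta_{[11]}^2-\xi_{[12]}^2-c\,\xi_{[11]}^2$ with $c\in\R$, and take $\ell=2$, $h=11$, $\sigma=1$. Then $N=23$, $n=48$, and \eqref{eq:ric} reads $qq^*=c-s^2$. The system is therefore flat if and only if $c\geq0$. For $q=s+\sqrt c$, the transformation \eqref{eq:trafo} below gives $z^1=\eta-\dot\xi-\sqrt c\,\xi$ and the triangular form
\begin{align*}
z^1_{[23]}&=v^1,\\
\dot z^{24}&=2z^{25}(v^1-\sqrt c\,z^{23})+(z^{12})^2+\varepsilon e^{z^{25}},\\
z^{25}_{[24]}&=v^2.
\end{align*}

Next, consider \eqref{eq:LPP} for $(t_1,t_2,t_3)=(2,3,6)$. Here $\alpha=1-s^2$ and $\beta=1$. The partition $2\cdot3=6$ selects the spectral factor
\begin{align*}
\frac{(5+3s)(5+4s)(37-35s)}{144}=1+(1-s^2)\frac{781+420s}{144}.
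\end{align*}
Hence $144\eta-781\xi-420\dot\xi$ is a flat output component. For $(2,3,5)$ the system has the same structure, but it is nowhere flat.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
With $\pi=(-D^2)^h$ and $Y=(\xi,\eta)^T$ we have
\begin{align*}
L\equiv Y\cdot HY,\qquad H=\pi\begin{pmatrix}\gamma&\beta^*\\ \beta&\alpha\end{pmatrix}=H^*.
\end{align*}

\subsection{Sufficiency}
Let $q$ solve \eqref{eq:ric}. Put $\theta=\eta-q\xi$ and $W=\pi(\alpha q+\beta)$. By \eqref{eq:ric}, $\deg W=N$. By \eqref{eq:ric2}, in the variables $(\xi,\theta)$ the matrix $H$ becomes
\begin{align}\label{eq:Hnew}
\begin{pmatrix}0&W^*\\ W&\pi\alpha\end{pmatrix}.
\end{align}
Hence there is a quadratic form $S$ in $\xi,\theta$ and their derivatives with
\begin{align*}
L(\xi,\eta)=DS+2\xi\,W^*\theta+L(0,\theta).
\end{align*}
The terms other than $DS$ contain derivatives of $\xi$ of order at most $h+2\ell<N$, and of $\theta$ of order at most $N$. So $S$ depends only on $\xi_{[0,N-1]}$ and $\theta_{[0,N-1]}$. The function $\bar\zeta=\zeta-S$ satisfies
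\begin{align}\label{eq:zetabar}
D\bar\zeta=2\xi\,W^*\theta+L(0,\theta)+\varepsilon e^\xi.
\end{align}
If $\deg q\leq\sigma$, then
\begin{align}\label{eq:trafo}
z=(\theta_{[0,N-1]},\,\bar\zeta,\,\xi_{[0,N+\sigma-1]}),\quad v=(\theta_{[N]},u^1)
\end{align}
is a state transformation together with an invertible static feedback. It yields \eqref{eq:trig} with $k_1=N$ and $k_2=1$. Indeed, by \eqref{eq:zetabar}, $a^{N+1}$ depends on $z^1,\ldots,z^N,z^{N+2}$ only, $b^{N+1}$ is a nonzero constant multiple of $z^{N+2}=\xi$, and all other equations are integrators. The flat output is $(\theta,\bar\zeta)$.

Prolonging $u^1$ only increases $\sigma$. So if $\deg q>\sigma$, the same construction applies after $\deg q-\sigma$ prolongations, and $(\theta,\bar\zeta)$ is still a flat output.

\subsection{Preliminaries for the necessity}
Given a parameterization, we regard all system variables as functions of finitely many $w^i_{[k]}$. We may shrink the domain finitely many times. We do so tacitly, in such a way that every function called nonzero vanishes nowhere.

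Fix one component of the parameter and call it $w$. Let $\ord F$ be the largest $k$ with $\partial_{w_{[k]}}F\neq0$, or $-\infty$ if there is none. Then $\ord DF=\ord F+1$. The linearization of $F$ is the operator
\begin{align*}
F'=\textstyle\sum_k(\partial_{w_{[k]}}F)D^k,\qquad\deg F'=\ord F.
\end{align*}
We apply it to auxiliary functions $\tau_0,\tau_1,\tau_2$, which are held fixed in further linearizations. Thus
\begin{align*}
F''[\tau_1,\tau_2]=\textstyle\sum_{k,l}(\partial_{w_{[k]}}\partial_{w_{[l]}}F)\,\tau_{1,[k]}\tau_{2,[l]}.
\end{align*}
Linearization commutes with $D$, so it preserves $\equiv$.

An expression that is multilinear in the $\tau_i$ has \emph{weight} at most $k$ if each monomial carries at most $k$ derivatives of the $\tau_i$ in total. We then denote it by $O(k)$. Its \emph{$k$-symbol} is obtained by keeping the monomials of weight $k$ and replacing $\tau_{i,[l]}$ by $\lambda_i^l$.

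Integration by parts removes all derivatives from $\tau_0$ without raising the weight. The result is unique, because the Euler operator with respect to $\tau_0$ annihilates total derivatives. On symbols, this process substitutes $\lambda_0=-\lambda_1-\lambda_2$. We conclude:
\begin{itemize}
\item[(S)] If a trilinear expression of weight at most $k$ is $\equiv O(k-1)$, then its $k$-symbol vanishes on the plane $\lambda_0+\lambda_1+\lambda_2=0$.
\end{itemize}
We also use a classical fact on Pad\'e approximation of the binomial function.

\begin{lemma}\label{lem:pade}
Let $0\leq\delta<M$ be integers, and let $U,V\in\R[\lambda]$ have degree at most $\delta$. If $(\lambda+1)^MU+\lambda^MV$ has degree at most $M-\delta-2$, then $U=V=0$.
\end{lemma}

\textit{Proof.} Differentiate $M-\delta-1$ times. The two summands become $(\lambda+1)^{\delta+1}U_1$ and $\lambda^{\delta+1}V_1$, where $U_1,V_1$ have degree at most $\delta$, and their sum is zero. By coprimality, $U_1=V_1=0$. So both original summands have degree less than $M$, which forces $U=V=0$.\hfill$\square$

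\subsection{Rigidity of parameterizations}
\begin{proposition}\label{prop:rigid}
Consider a parameterization of \eqref{eq:class} and a component $w$ with $\max(\ord\xi,\ord\eta)\geq0$. Then, on a suitable open subset, $\ord\xi\geq0$ and there is a solution $q\in\R[s]$ of \eqref{eq:ric} with
\begin{align*}
\ord(\eta-q(D)\xi)\leq\ord\xi-N+1.
\end{align*}
\end{proposition}

\textit{Proof.} Put $\rho=\ord\xi$ and $T=\max(\rho,\ord\eta)$, and let
\begin{align*}
A=(A_1,A_2)^T=(\xi',\eta')^T,\quad C=(C_1,C_2)^T=HA.
\end{align*}
The last equation of \eqref{eq:class} gives $Y\cdot HY+\varepsilon e^\xi\equiv0$. Linearizing it one, two and three times, and using $H=H^*$, we obtain
\begin{gather}
HY\cdot A\tau_0+\tfrac\varepsilon2e^\xi A_1\tau_0\equiv0,\label{eq:V1}\\
C\tau_1\cdot A\tau_0\equiv O(2T),\label{eq:V2}\\
\textstyle\sum_{\mathrm{cyc}}C\tau_0\cdot Y''[\tau_1,\tau_2]\equiv O(3T).\label{eq:V3}
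\end{gather}
The sum runs over the cyclic permutations of $0,1,2$. The right-hand sides collect the terms in which $H$ acts on no $\tau_i$. In those terms each $\tau_i$ carries at most $T$ derivatives. By \eqref{eq:V2},
\begin{align}\label{eq:hess}
\deg A^*HA\leq2T.
\end{align}
We will repeatedly use $N\geq2h\geq8\ell+6$.

\textit{Step 1: Degrees.} Suppose that $\ord\eta>\rho+\ell$, which includes the case $\rho=-\infty$. Then $A_2^*\pi\alpha A_2$ has a larger degree than the other three terms of $A^*HA$. This degree is at least $2h+2T$, contradicting \eqref{eq:hess}. Hence $\rho\geq0$ and $T\leq\rho+\ell$. Division with remainder gives
\begin{align}\label{eq:div}
A_2=qA_1+E,\quad\deg q\leq\ell,\quad\deg E=\rho-j,
\end{align}
where $1\leq j\leq\rho$, or $j=\infty$ if $E=0$. For the moment, the coefficients of the operator $q$ are functions.

In the ring of formal Laurent series in $D^{-1}$ we can complete the square:
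\begin{align*}
A^*HA=C_2^*(\pi\alpha)^{-1}C_2-A_1^*\,\pi\Delta\alpha^{-1}A_1.
\end{align*}
The last term has degree $2\rho+2h+2\nu-\deg\alpha>2T$. By \eqref{eq:hess} the first term has the same degree, and therefore
\begin{align}\label{eq:C2}
\deg C_2=\rho+N.
\end{align}
Put $G=C_1+q^*C_2$. Then $A^*HA=A_1^*G+E^*C_2$, where $\deg E^*C_2=2\rho+N-j$. So \eqref{eq:hess} yields
\begin{align}\label{eq:G}
\deg G\leq\rho+\max(N-j,2\ell),
\end{align}
with equality if $N-j>2\ell$.

\textit{Step 2: The exponential term.} Let $\Pol$ be the ring of polynomials in $w_{[\rho]},w_{[\rho+1]},\ldots$ whose coefficients are functions of order less than $\rho$. It is closed under $D$ and under partial derivatives. Put $\kappa=\partial^2_{w_{[\rho]}}\xi$. We claim that
\begin{align}\label{eq:imposs}
\rho\geq1,\quad\kappa=0,\quad\eta\in\Pol
\end{align}
cannot hold simultaneously. Otherwise $\xi,\eta\in\Pol$, and \eqref{eq:V1} shows that the function $\frac\varepsilon2A_1^*(e^\xi)=-A^*(HY)$ lies in $\Pol$. Since $\rho\geq1$ and $\kappa=0$,
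\begin{align*}
\partial_{w_{[2\rho]}}A_1^*(e^\xi)=(-1)^\rho(\partial_{w_{[\rho]}}\xi)^2e^\xi.
\end{align*}
But $\xi$ is affine and nonconstant in $w_{[\rho]}$, so this is not a polynomial in $w_{[\rho]}$. The claim follows.

\textit{Step 3: We have $j\geq\ell+2$.} Suppose that $j\leq\ell+1$. Then $\rho\geq1$ and $\deg G=\rho+N-j$. Put
\begin{align*}
\Pi[\tau_1,\tau_2]=\eta''[\tau_1,\tau_2]-q\big(\xi''[\tau_1,\tau_2]\big).
\end{align*}
In $\Pi$ each argument carries at most $\rho+\ell$ derivatives. After integration by parts, \eqref{eq:V3} becomes
\begin{align}\label{eq:V3b}
\sum_{\mathrm{cyc}}\Big((C_2\tau_0)\Pi[\tau_1,\tau_2]+(G\tau_0)\xi''[\tau_1,\tau_2]\Big)\equiv O(3T).
\end{align}
Let $\mu$ be the least integer $\geq2\rho-j$ such that $\Pi$ has weight at most $\mu$, and let $\Pi_\mu$ be its $\mu$-symbol. Then $\mu\leq2\rho+2\ell$. The left side of \eqref{eq:V3b} has weight at most $\rho+N+\mu$, and this number exceeds $3\rho+3\ell\geq3T$. By (S),
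\begin{align}\label{eq:symb}
\textstyle\sum_{\mathrm{cyc}}\lambda_0^{\rho+N-j}P(\lambda_1,\lambda_2)=0
\end{align}
on the plane $\lambda_0+\lambda_1+\lambda_2=0$, where
\begin{align}\label{eq:P}
P=c\,(-\lambda_1-\lambda_2)^j\,\Pi_\mu+g\kappa\,(\lambda_1\lambda_2)^\rho.
\end{align}
Here $c,g\neq0$ are the leading coefficients of $C_2$ and $G$. The second summand is to be omitted unless $\mu=2\rho-j$.

Every exponent in $P$ is at least $k=\mu-\rho-\ell$, which may be negative. Hence $P_0=(\lambda_1\lambda_2)^{-k}P$ is a homogeneous polynomial of degree
\begin{align*}
\delta=2\rho+2\ell+j-\mu,\qquad 1\leq\delta\leq2\ell+2j\leq4\ell+2.
\end{align*}
Dividing \eqref{eq:symb} by $(\lambda_0\lambda_1\lambda_2)^k$ gives $\sum_{\mathrm{cyc}}\lambda_0^MP_0(\lambda_1,\lambda_2)=0$ with
\begin{align*}
M=\delta+N-2j-\ell\geq\delta+5\ell+4\geq2\delta+2.
\end{align*}
Evaluate the coefficients at any point and set $(\lambda_0,\lambda_1,\lambda_2)=(-\lambda-1,\lambda,1)$. Two of the three summands take the form $(\lambda+1)^MU$ and $\lambda^MV$, with $U=\pm P_0(\lambda,1)$ and $\deg V\leq\delta$. The third has degree at most $\delta\leq M-\delta-2$. Lemma \ref{lem:pade} gives $U=0$, and thus $P=0$.

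If $\mu>2\rho-j$, this means $\Pi_\mu=0$, contrary to the choice of $\mu$. Hence $\mu=2\rho-j$, and setting $\lambda_2=-\lambda_1$ in \eqref{eq:P} shows that $\kappa=0$.

Now use $\xi,\xi_{[1]},\ldots$ as coordinates in place of $w_{[\rho]},w_{[\rho+1]},\ldots$, and write $\eta=\psi(\xi_{[0,\ell]},w_{[0,\rho-1]})$, suppressing the other components of the parameter. Denote derivatives of $\psi$ with respect to $\xi_{[k]}$ by a subscript $k$. By the chain rule and the uniqueness of the division \eqref{eq:div}, $q=\sum\psi_kD^k$, and
\begin{align*}
\Pi=\textstyle\sum_{k,l}\psi_{kl}\,(D^kA_1\tau_1)(D^lA_1\tau_2)+\cdots.
\end{align*}
In the omitted terms, $\tau_1$ or $\tau_2$ carries fewer than $\rho$ derivatives. If some $\psi_{kl}$ is nonzero, choose one with $k+l$ maximal. Then $\Pi$ contains the monomial $\tau_{1,[\rho+k]}\tau_{2,[\rho+l]}$, whose weight exceeds $\mu$. This is impossible, so $\psi$ is affine in $\xi_{[0,\ell]}$. Since $\kappa=0$ implies $\xi\in\Pol$, we get $\eta\in\Pol$. Thus \eqref{eq:imposs} holds, a contradiction.

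\textit{Step 4: The operator $q$ has constant coefficients and solves \eqref{eq:ric}.} Put $W=\pi(\alpha q+\beta)$ and $\Theta=(1,q^*)H(1,q)^T$. Then
\begin{align*}
C_2=WA_1+\pi\alpha E,\qquad G=\Theta A_1+W^*E.
\end{align*}
Since $j\geq\ell+2$, it follows from \eqref{eq:C2} and \eqref{eq:G} that
\begin{align}\label{eq:Theta}
\deg W=N,\qquad\deg\Theta\leq N-\ell-2.
\end{align}
Suppose that a coefficient of $q$ depends on some $w^i_{[k]}$, where $w^i$ need not be the component $w$. Linearize the coefficients of $q$ with respect to $w^i$ in the direction $\tau_2$, and call the resulting operator $\tilde q$. The same linearization turns $\Theta$ into $W^*\tilde q+\tilde q^*W$. By \eqref{eq:Theta}, the expression
\begin{align}\label{eq:bil}
(W^*\tilde q+\tilde q^*W)\tau_1
\end{align}
carries at most $N-\ell-2$ derivatives of $\tau_1$.

Let $\mu'$ be the exact weight of the nonzero bilinear expression $\tilde q\tau_1$, and let $U(\lambda_1,\lambda_2)\neq0$ be its $\mu'$-symbol. It has degree at most $\ell$ in $\lambda_1$. Up to the leading coefficient of $W$, the $(N+\mu')$-symbol of \eqref{eq:bil} at $(\lambda_1,\lambda_2)=(\lambda,1)$ is
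\begin{align*}
(-\lambda-1)^NU(\lambda,1)+\lambda^NU(-\lambda-1,1).
\end{align*}
This polynomial has degree at most $N-\ell-2$. Lemma \ref{lem:pade} gives $U=0$, a contradiction. So $q\in\R[s]$.

Consequently, $\Theta$ is $\pi$ times the left side of \eqref{eq:ric2}. Since $\nu\leq\ell$, \eqref{eq:Theta} gives $\deg\Theta<2h=\deg\pi$. Hence $\Theta=0$, and $q$ solves \eqref{eq:ric}.

\textit{Step 5: We have $j\geq N-1$.} Put $\theta=\eta-q\xi$. Then $\theta'=E$, so $\ord\theta=\rho-j$. Suppose that $j\leq N-2$, so that again $\rho\geq1$. We derive \eqref{eq:V3} for the variables $(\xi,\theta)$, whose matrix is \eqref{eq:Hnew} and whose orders are at most $\rho$:
\begin{align*}
\sum_{\mathrm{cyc}}\Big((W^*E\tau_0)\xi''[\tau_1,\tau_2]+(C_2\tau_0)\theta''[\tau_1,\tau_2]\Big)\equiv O(3\rho).
\end{align*}
The first product has weight at most $3\rho+N-j$, and the second at most $3\rho+N-2j$. By (S),
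\begin{align*}
\kappa\,(\lambda_0\lambda_1\lambda_2)^\rho\big(\lambda_0^{N-j}+\lambda_1^{N-j}+\lambda_2^{N-j}\big)=0
\end{align*}
on the plane. Since $N-j\geq2$, the point $(2,-1,-1)$ gives $\kappa=0$. Then $\xi,\theta\in\Pol$, and hence $\eta=\theta+q\xi\in\Pol$. Once more \eqref{eq:imposs} holds, a contradiction.\hfill$\square$

\subsection{Necessity}
For (a), consider any parameterization. Since $F_x$ is a submersion, $\xi$ is not constant. Proposition \ref{prop:rigid} therefore applies to some component and provides a solution of \eqref{eq:ric}.

For a flat output $w=(w^1,w^2)$, the proposition applies to \emph{both} components. Indeed, if $\xi$ and $\eta$ were independent of all $w^i_{[k]}$ for some $i$, the same would hold for $u$ and $D\zeta$, and hence for $\zeta$. This is impossible because $w^i$ is a function of $x,u,\dot u,\ldots$. Writing $\ord_i$ for the order with respect to $w^i$, we thus have
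\begin{align}\label{eq:both}
\ord_1\xi\geq0,\qquad\ord_2\xi\geq0.
\end{align}

For (b), let $w$ be an $x$-flat output and put $\Ord=\max(\ord_1,\ord_2)$. This quantity is unchanged by transformations $\bar w=\Phi(w)$. From $\eta_{[N]}=u^2$ and \eqref{eq:bound} we obtain
\begin{align}\label{eq:etabound}
\Ord\eta\leq n-1-N=N+\sigma.
\end{align}
After a generic constant linear transformation of $w$, we have $\ord_1=\Ord$ for $\xi$ and for the finitely many functions $\eta-q\xi$ with $q$ solving \eqref{eq:ric}. Proposition \ref{prop:rigid} then gives a solution $q$ for which $\theta=\eta-q\xi$ satisfies
\begin{align}\label{eq:thetabound}
0\leq\Ord\theta\leq\Ord\xi-N+1.
\end{align}
The first inequality holds because $\theta$ is a nonzero linear function of $x$.

Suppose that $\deg q\geq\sigma+1$. We have $\Ord\eta=\Ord\xi+\deg q$, so \eqref{eq:etabound} and \eqref{eq:thetabound} force $\Ord\xi=N-1$ and $\Ord\theta=0$. After a transformation of $w$ we may therefore assume that $w^1=\theta$.

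The right side of \eqref{eq:zetabar} then has $\Ord\leq N$, and so $\Ord\bar\zeta\leq N-1$. Differentiating \eqref{eq:zetabar} with respect to $w^1_{[N]}$ shows that $\partial\bar\zeta/\partial w^1_{[N-1]}$ is a nonzero constant multiple of $\xi$. Hence $\ord_2\bar\zeta\geq\ord_2\xi$, and $\ord_2\xi\geq0$ by \eqref{eq:both}. The left side of \eqref{eq:zetabar} thus has order at least $\ord_2\xi+1$ in $w^2$, whereas the right side has order at most $\ord_2\xi$. This contradiction shows that $\deg q\leq\sigma$.\hfill$\square$

\section{Proofs of Theorems \ref{thm:np} and \ref{thm:galois}}\label{sec:proof2}
In all three constructions below, $\deg\Delta=2\nu$ and we take $\ell=2\nu$ and $h=8\nu+3$. Then $N=17\nu+6$, and $\sigma=\nu$ gives $n=35\nu+13$.

\subsection{Proof of Theorem \ref{thm:np}}
(a) Take $L$ from \eqref{eq:LPP} and $\sigma=\nu$. With $p_0=1$ and $p_i=(c_i+d_is)p_{i-1}$ we have $\omega_i=p_i(D)\xi_{[h]}$ and
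\begin{align*}
\alpha=1-s^2,\quad\beta=1,\quad\gamma=-\textstyle\sum_{i=1}^\nu d_i^2\,p_{i-1}p_{i-1}^*.
\end{align*}
From $c_i^2-d_i^2=1$ it follows that
\begin{align*}
p_ip_i^*-p_{i-1}p_{i-1}^*=\alpha\,d_i^2\,p_{i-1}p_{i-1}^*.
\end{align*}
Summation gives $\Delta=1-\alpha\gamma=p_\nu p_\nu^*$. By unique factorization, the real solutions of $pp^*=\Delta$ are
\begin{align*}
p=\pm\textstyle\prod_{i=1}^\nu(c_i+\epsilon_id_is),\qquad\epsilon_i\in\{1,-1\}.
\end{align*}
Such a $p$ has the form $\alpha q+1$ if and only if $p(1)=p(-1)=1$. Since $c_i\pm d_i=t_i^{\pm1}$, this holds if and only if the sign in front is positive and $\prod_it_i^{\epsilon_i}=1$. So \eqref{eq:ric} is solvable exactly if the instance is, and every solution has $\deg q\leq\sigma$. Theorem \ref{thm:main} gives the asserted alternative.

It remains to write the system with small coefficients. As coordinates for the first chain, use $\chi$ from \eqref{eq:chi}, then $\xi_{[1]},\ldots,\xi_{[h-1]}$, then $\omega_0,\ldots,\omega_\nu$, and then successive derivatives of $\omega_\nu$. Take the first derivative of $\omega_\nu$ that involves $u^1$ as the new input. Apart from integrators, the system now consists of \eqref{eq:chi} with $L$ as in \eqref{eq:LPP}, and of
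\begin{align*}
\dot\omega_{i-1}=\frac{2t_i}{t_i^2-1}\,\omega_i-\frac{t_i^2+1}{t_i^2-1}\,\omega_{i-1},\qquad i=1,\ldots,\nu.
\end{align*}
As $d_i^2=(t_i^2-1)^2/(4t_i^2)$, all numerators and denominators are bounded by $\max_it_i^4$. Strong NP-hardness now follows from \cite{Ng}.

(b) The problem \textsc{Partition} asks whether positive integers $t_1,\ldots,t_\nu$, $\nu\geq2$, admit signs with $\sum_i\epsilon_it_i=0$. It is NP-complete for binary input \cite{GJ}. Put $p=\prod_i(s+t_i)$, $\sigma=\nu-2$ and
\begin{align*}
L=(\eta_{[h]}+\xi_{[h+\nu]})^2-(p(D)\xi_{[h]})^2.
\end{align*}
Then $\alpha=1$, $\beta=s^\nu$ and $\Delta=pp^*$. The solutions of \eqref{eq:ric} are
\begin{align*}
q=\pm\textstyle\prod_i(s+\epsilon_it_i)-s^\nu.
\end{align*}
Such a $q$ has degree at most $\sigma$ if and only if the sign in front is positive and $\sum_i\epsilon_it_i=0$. By Theorem \ref{thm:main}(b), each of (P1) and (P2) is equivalent to the solvability of the instance.

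On the other hand, $q=p-s^\nu$ is always a solution, of degree $\sigma+1$. So the system has (P1) after one prolongation of $u^1$. The corresponding flat output $(\theta,\zeta-S)$ is polynomial of degree at most two in $x$, $u^1$ and $\xi=\ln|\chi|$. The system and this flat output are computed in polynomial time by polynomial multiplication and integration by parts.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:galois}}
Consider
\begin{align*}
\Delta=\textstyle\sum_{k=0}^\nu e_k(-s^2)^k,\qquad e_\nu=1,
\end{align*}
with roots $\pm\vartheta_1,\ldots,\pm\vartheta_\nu$. For indeterminate $e_0,\ldots,e_{\nu-1}$, its Galois group is the group $\Gamma$ of all signed permutations of the $\vartheta_i$. By Hilbert's irreducibility theorem in its quantitative form \cite[Secs.~3.3, 3.4]{Serre}, the group over $\Q$ is still $\Gamma$ for all but $o(X^\nu)$ integer points of $[-X,X]^\nu$. We can therefore fix \emph{positive} integers $e_k$ with this property. Take $\sigma=\nu$ and
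\begin{align*}
L=\eta_{[h]}^2-\textstyle\sum_{k=0}^\nu e_k\,\xi_{[h+k]}^2,
\end{align*}
and pass to the quadratic system by \eqref{eq:chi}. Then \eqref{eq:ric} reads $qq^*=\Delta$. As $\Delta$ is positive on the imaginary axis, its roots in the left half-plane give a real solution of degree $\nu$. So the system has (P1).

Every solution has the form $q=\pm\prod_i(s+\epsilon_i\vartheta_i)$. The group $\Gamma$ acts transitively and faithfully on the $2^\nu$ monic polynomials of this form. Hence the coefficients of $q$ generate a number field of degree $2^\nu$ whose normal closure has the group $\Gamma$. The same is true over $\K_0$, which is purely transcendental over $\Q$.

The group $\Gamma$ has the alternating group of order $\nu!/2$ as a composition factor. In contrast, for the normal closure of a tower of radicals and of extensions of degree less than $\nu$, every composition factor is cyclic or has order at most $(\nu-1)!$. It therefore suffices to show that $\K$ contains the coefficients of some solution $q$.

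Let $\Omega=\kappa\,\dd\varphi^1$ have coefficients in $\K$, and let $D$ act on one-forms as the Lie derivative. The $3(t+1)$ one-forms
\begin{align*}
D^k\Omega,\quad\dd\xi_{[k]},\quad\dd\eta_{[k]},\qquad0\leq k\leq t,
\end{align*}
have coefficients in $\K$, since $\dd\xi=\dd\chi/\chi$. They involve at most $2t+\mathrm{const}$ of the differentials $\dd x,\dd u,\dd u_{[1]},\ldots$, so they are linearly dependent over $\K$ for large $t$. The forms $D^k\Omega$ are independent and have the same span as $\dd\varphi^1_{[0,t]}$. Hence there are $B_1,B_2\in\K[D]$, not both zero, with
\begin{align*}
B_1\,\dd\xi-B_2\,\dd\eta\in\mathrm{span}\{\dd\varphi^1_{[0,t]}\}.
\end{align*}
Let $A_1,A_2$ be the linearizations of $\xi,\eta$ with respect to the other component $\varphi^2$. Comparing the coefficients of $\dd\varphi^2_{[k]}$ gives $B_1A_1=B_2A_2$. By \eqref{eq:both}, $A_1\neq0$, and so $B_2\neq0$.

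By Proposition \ref{prop:rigid}, $A_2=qA_1+E$ with a solution $q$ of \eqref{eq:ric} and $\deg E<\deg A_1$. Thus $(B_1-B_2q)A_1=B_2E$, which implies
\begin{align*}
\deg(B_1-B_2q)<\deg B_2.
\end{align*}
So $q$ is the unique quotient in the left division of $B_1$ by $B_2$. This division takes place in $\K[D]$, and hence the coefficients of $q$ lie in $\K$.\hfill$\square$

\end{document}
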